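# How Many Policies Does Exploration Need? Adversarial Contextual MDPs with Unknown Start States

Claude

*Autonomous unpublished manuscript*

## Abstract

The log-barrier algorithm of Levy et al. (2023) attains $\sqrt T$ regret in adversarial Contextual MDPs with one Markov policy per episode, where earlier work mixed over a policy cover. That policy is tailored to the start state. We ask how many policies a black-box reduction to online regression needs when it must choose them without knowing the start state. For loop-free MDPs, we give an efficient algorithm that mixes $m\ge2$ Markov policies and has expected regret
$$\sqrt m\;|A|^{O(\sqrt{|S|})}\;T^{\frac{m}{2m-1}}R^{\frac{m-1}{2m-1}},$$
where $T$ is the number of episodes, $S$ and $A$ are the state and action spaces, and $R$ is the regret of the regression oracles. For fixed $m$, both the exponent $m/(2m-1)$ and the order $\sqrt{|S|}$ in the other exponent are optimal. Regret polynomial in $|S|$ requires $|S|^{1-o(1)}$ policies, and $O(|S|\log T)$ policies suffice. The main ingredient is a structural theorem: every loop-free MDP has one Markov policy that reaches every state from every state with at least $|A|^{-13\sqrt{|S|}}$ times the best possible probability.

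## 1. Introduction

In episodic Reinforcement Learning (RL), an agent acts for $H$ steps in a Markov Decision Process (MDP) and tries to collect as much reward as it can. A Contextual MDP (CMDP; Hallak et al., 2015) lets the rewards and dynamics depend on side information that changes between episodes. In a clinical trial, for instance, the context is a patient's record, the state is the current stage of the illness, and a Markov policy is a treatment regime.

When an adversary chooses the contexts, learning in a CMDP can be reduced to online regression. Oracles predict the MDP of the current context, and the agent turns the prediction into exploratory behavior. Foster et al. (2021) do so by sampling from a *policy cover* with about one policy per state-action pair. Levy et al. (2023) show that the cover can be dropped. Their algorithm, OMG-CMDP!, maximizes the predicted value plus a log-barrier on the occupancy measure, and plays the single Markov policy that results.

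An occupancy measure is defined relative to a start state, so this policy depends on where the episode begins. Optimal policies have no such dependence. Neither do the optimistic policies of tabular RL, which tolerate arbitrary start states (Azar et al., 2017). This raises the following question.

> *How many Markov policies must be mixed in order to explore from a start state that is not known in advance?*

In the clinical example, this is the number of regimes among which a patient must be randomized if she may enroll at any stage. It is also a question about memory. An agent can wait for the start state and then solve the barrier program, but it must carry that state, or the resulting plan, until the episode ends. An agent that plans afresh at every step carries nothing.

**Contributions.** Write $\alpha_m=m/(2m-1)$, so that $\alpha_1,\alpha_2,\alpha_3,\ldots=1,\frac23,\frac35,\ldots$ We prove the following for black-box reductions in loop-free CMDPs.

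1. Mixing $m\ge2$ Markov policies gives regret $\sqrt m\,|A|^{O(\sqrt{|S|})}T^{\alpha_m}R^{1-\alpha_m}$ in polynomial time.
2. The exponent $\alpha_m$ is optimal, even for an agent with $m$ memory states that it updates freely during the episode. In particular, a single Markov policy suffers nearly linear regret.
3. For mixtures of any fixed size $m\geq 2$, a further factor of $2^{\Omega(\sqrt{|S|})}$ is necessary.
4. Regret $\mathrm{poly}(|S|,|A|)\sqrt{TR\log T}$ is possible with $O(|S|\log T)$ policies. It is impossible with $|S|^{1-\zeta}$ memory states, for any $\zeta>0$.

The first result rests on a construction of one Markov policy that covers all targets from all starts (Theorem 3). Uniformly random actions can lose a factor of $|A|^{\Theta(H)}$, and $H$ can be of order $|S|$. Our policy loses at most $|A|^{13\sqrt{|S|}}$, for any horizon and any stochastic dynamics.

**Comparison with Levy et al. (2023).** This is the closest work, and we adopt its oracle assumptions. From a fixed start state, it obtains regret $\widetilde O(H^{2.5}\sqrt{T|S||A|(R+H\log\delta^{-1})})$ with probability $1-\delta$, using $m=1$. Our lower bounds show that the dependence of its policy on the start state is essential, whatever regularizer is used. Suppose that the action distribution at a state is a function of that state and the predicted model. Examples are softmax exploration, any regularized Bellman recursion, and solving the barrier program anew from each visited state. Every such rule has regret $\Omega(T^{1-2/(H-1)}/H)$ on some instance with $R=2$, two actions and $O(H^3)$ states.

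**Additional Related Literature.** Our mixing weights are a coarse form of inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020), which Foster et al. (2021) apply to policy covers. Hu et al. (2026) maximize a log-barrier objective over mixtures from a fixed start state. For stochastic contexts, Levy et al. (2026) obtain nearly minimax regret by optimistic value iteration, with an analysis that relies on i.i.d. contexts.

Coverage from a fixed initial distribution is studied by Xie et al. (2023) and Amortila et al. (2024). In that setting, a Markov policy can reproduce the occupancy measure of any mixture. Mutti et al. (2022) separate Markov from non-Markov exploration for another objective, the entropy of a single trajectory. Dann et al. (2022) study when $\epsilon$-greedy exploration succeeds. We know of no earlier bounds on the number of policies needed to explore from all starts.

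Two of our tools have combinatorial origins. Lemma 10 is a stochastic counterpart of the fact that two shortest paths branch only a bounded number of times, which Coppersmith and Elkin (2006) use for distance preservers. Its proof exchanges the ends of two paths, as in Karlin and McGregor (1959). The lattice in Appendix A.2 is the standard unique-path construction from vectors in convex position (Behrend, 1946; Hesse, 2003).

## 2. Preliminaries: Episodic Loop-Free MDPs

A loop-free MDP has a finite state space $S$, partitioned into nonempty layers $S_0,\ldots,S_{H-1}$, and a finite action space $A$ with $|A|\ge2$. The dynamics $P$ lead from each layer to the next, and from the last layer to a terminal state outside $S$. Rewards lie in $[0,1]$. An MDP without layers takes this form after each state is copied $H$ times.

An episode may start at any state $u\in S$. Sums over $h$ run over its at most $H$ steps. We consider three ways of acting.

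- A *Markov policy* $\pi$ draws $a_h\sim\pi(\cdot\mid s_h)$.
- An *$m$-mixture* draws one of $m$ Markov policies, with probabilities that do not depend on $u$, and follows it throughout the episode.
- An *$m$-state controller* $\kappa$ holds a memory $z_h\in\{1,\ldots,m\}$ and draws $a_h\sim\kappa(\cdot\mid s_h,z_h)$. The initial memory is a randomized function of $u$. The next memory is a randomized function of $(s_h,z_h,a_h,r_h,s_{h+1})$.

Every $m$-mixture is an $m$-state controller. For any of these, $V^\pi(u)$ is the expected return from $u$, and $q^\pi(s\mid u)$ and $q^\pi(s,a\mid u)$ are the probabilities of visiting $s$ and $(s,a)$.

Let $V^\star,Q^\star$ be the optimal value functions and let $\mathrm{gap}(s,a)=V^\star(s)-Q^\star(s,a)$. By telescoping, every controller satisfies
$$V^\star(u)-V^\pi(u)=\mathbb E^\pi_u\sum_h\mathrm{gap}(s_h,a_h).\tag{1}$$

**Definition 1 (Cover).** Fix dynamics and nonempty sets $A(s)\subseteq A$ of allowed actions. Let $v_y(u)$ be the largest probability of visiting $y$ from $u$ using allowed actions. A mixture $\Pi$ that uses only allowed actions is a *$C$-cover* if
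$$q^\Pi(y,a\mid u)\ge v_y(u)/C\qquad\text{for all }u,y\in S\text{ and }a\in A(y).$$

## 3. Problem Setup: Adversarial CMDP with Unknown Start States

Each context $c$ defines a loop-free MDP with dynamics $P^c_\star$ and mean rewards $f_\star(c,\cdot,\cdot)$. The layers are known and are the same for all contexts.

**Interaction protocol.** In episode $t=1,\ldots,T$:

1. An adversary who knows the past chooses a context $c_t$ and a start state $u_t$.
2. The oracles report rewards $\hat f_t(c_t,\cdot,\cdot)\in[0,1]$ and loop-free dynamics $\widehat P_t^{c_t}$.
3. The agent chooses a controller $\kappa_t$, without seeing $u_t$.
4. The controller runs from $u_t$ in the true MDP, and the oracles are updated with the trajectory.

A *reduction* chooses $\kappa_t$ as a function of the reports so far and the past episodes. It has access to the contexts and the function classes only through the reports, as is the case for OMG-CMDP!. All random choices that affect an episode are made by the controller. Without this convention, every mixture could be described as a randomly chosen 1-mixture. The regret is
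$$\mathcal R_T=\sum_{t=1}^T\big(V^\star_{c_t}(u_t)-V^{\kappa_t}_{c_t}(u_t)\big).$$

### 3.1. Assumptions

We make the assumptions of Levy et al. (2023).

**Realizability.** The function classes $\mathcal F$ and $\mathcal P$ contain $f_\star$ and $P_\star$, respectively.

**Online regression oracles.** On every sequence of trajectories, the total square loss of the reward predictions exceeds that of the best $f\in\mathcal F$ by at most $R^{\rm sq}$. The total log loss of the transition predictions exceeds that of the best $P\in\mathcal P$ by at most $R^{\log}$. Predictions need not belong to the classes. The agent knows a number $R\ge\max\{2,R^{\rm sq}+R^{\log}\}$.

## 4. Algorithm and Main Results

Algorithm 1 sorts the actions into $L$ nested levels by their predicted gaps. It covers each level separately, and plays the costly levels rarely.

> **Algorithm 1: Gap-Level Covers**
>
> **Inputs:** an integer $L\ge2$, a ratio $\rho\ge1$, and a routine that computes $C$-covers.
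>
> Set $g_j=H^2\rho^{\,j-L+1}$ for $0\le j<L$. Set $p_j=\rho^{-j}/L$ for $1\le j<L$, and $p_0=1-\sum_{j\ge1}p_j$.
>
> **For** each episode:
> 1. Receive the predicted MDP and compute its gaps $\widehat{\mathrm{gap}}$.
> 2. For each $j$, compute a $C$-cover $\Pi_j$ of the predicted dynamics with allowed actions $A_j(s)=\{a:\widehat{\mathrm{gap}}(s,a)\le g_j\}$.
> 3. Play the mixture $\Pi=\sum_jp_j\Pi_j$ and update the oracles.

**Theorem 2 (Regret bound).** *With $\rho=\max\{1,(T/(4CLR))^{1/(2L-1)}\}$, Algorithm 1 satisfies*
$$\mathbb E\,\mathcal R_T\le16H^3\sqrt{CL}\;T^{\alpha_L}R^{1-\alpha_L}.$$

To use few policies, each cover should be a single Markov policy. The next theorem provides one.

**Theorem 3 (One policy for all starts and targets).** *For any loop-free dynamics and allowed actions, there is a Markov policy $\pi$, using only allowed actions, such that*
$$q^\pi(y\mid u)\ge|A|^{-13\sqrt{|S|}}\,v_y(u)\qquad\text{for all }u,y\in S.$$
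*It can be computed with polynomially many arithmetic operations and real powers. Conversely, for every $k\ge1$ there is a two-action MDP with $(k+1)^2$ states in which every Markov policy has a pair with $v_y(u)=1$ and $q^\pi(y\mid u)\le2^{-k}$.*

**Corollary 4.** *There are efficient reductions with the following guarantees.*

*(a) For any $m\ge2$, using $m$-mixtures, $\mathbb E\,\mathcal R_T\le\sqrt m\,|A|^{O(\sqrt{|S|})}T^{\alpha_m}R^{1-\alpha_m}$.*

*(b) Using mixtures of $O(|S|\log T)$ policies, $\mathbb E\,\mathcal R_T=O(H^3\sqrt{|S||A|TR\log T})$.*

Our lower bounds are as follows. Each part asserts that, for every reduction of the stated kind and every $R\ge2$ and $T$ in the stated range, the bound holds for some CMDP, adversary and oracles that satisfy Section 3.1. The dynamics in these instances are known, deterministic and independent of the context.

**Theorem 5 (Lower bounds).**

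*(a) Let $m,k\ge1$, $H=k+1$, $|A|=m+1$ and $|S|=(k+1)k^2(m+1)^3$. If $T/R\ge2^{2m-1}$, then reductions that use $m$-state controllers have*
$$\mathbb E\,\mathcal R_T\ge\frac{R}{32mk}\Big(\frac TR\Big)^{\alpha_m-m(m+1)/k}.$$

*(b) Let $m\ge2$, $k\ge100$, $H=k+1$, $|A|=3$ and $|S|=m(k+1)^2+k$. If $2^{4mk}\le T/R\le2^{k^2/2}$, then reductions that use $m$-mixtures have*
$$\mathbb E\,\mathcal R_T\ge\frac{2^{k/6}}{16m}\,T^{\alpha_m}R^{1-\alpha_m}.$$

*(c) For every $\zeta\in(0,1)$ there are $\theta>0$ and arbitrarily large state spaces, with $|A|,H\le|S|$, on which reductions that use controllers with at most $|S|^{1-\zeta}$ states have, for every $T$,*
$$\mathbb E\,\mathcal R_T\ge\tfrac1{16}\min\big\{T,\;2^{|S|^\theta}R\big\}.$$

Letting $k$ grow in (a) shows that no exponent below $\alpha_m$ is valid for all MDP sizes. For fixed $m\ge2$ and in the range of (b), Corollary 4(a) shows that the optimal regret of $m$-mixtures is
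$$2^{\Theta(\sqrt{|S|})}\,T^{\frac m{2m-1}}R^{\frac{m-1}{2m-1}}.$$

Section 5 proves Theorem 2 and Corollary 4, Section 6 proves Theorem 3, and Appendix A proves Theorem 5.

## 5. Analysis

Fix an episode and drop $t$ and $c_t$ from the notation. Hats refer to the predicted MDP. The regret of the episode is
$$\big[V^\star(u)-\widehat V^\star(u)\big]+\big[\widehat V^\star(u)-\widehat V^\Pi(u)\big]+\big[\widehat V^\Pi(u)-V^\Pi(u)\big].\tag{2}$$
We bound the three terms using the expected prediction error along the trajectory that is played.

### 5.1. Oracle Bounds

Let $D_H^2(p,p')=\sum_x(\sqrt{p(x)}-\sqrt{p'(x)})^2$. For a pair $x=(s,a)$, write $D_H^2(x)$ and $\mathrm{TV}(x)$ for the squared Hellinger and total variation distances between $P_\star(\cdot\mid x)$ and $\widehat P(\cdot\mid x)$. Define
$$\xi(x)=(\hat f(x)-f_\star(x))^2+D_H^2(x),\qquad e(x)=|\hat f(x)-f_\star(x)|+(H-1)\mathrm{TV}(x).$$
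Then $e\le H$. Since $\mathrm{TV}\le D_H$, we also have $e^2\le2H^2\xi$. The error of the episode is $\mathcal E=\mathbb E^\Pi_u\sum_h\xi(s_h,a_h)$.

**Lemma 6 (Total error).** $\mathbb E\sum_t\mathcal E_t\le R$.

*Proof.* Condition on the history up to and including a visited pair $x$. The excess square loss of $\hat f$ over $f_\star$ has mean $(\hat f(x)-f_\star(x))^2$. The excess log loss of $\widehat P$ over $P_\star$ has mean $\mathrm{KL}(P_\star(\cdot\mid x)\,\|\,\widehat P(\cdot\mid x))\ge D_H^2(x)$. Sum over all steps, and apply realizability and the oracle guarantees. ∎

### 5.2. Value-Difference Bounds

We use two known facts about a Markov policy $\pi$. Both extend to mixtures by averaging. The first is the value difference lemma,
$$|V^\pi(u)-\widehat V^\pi(u)|\le\min\Big\{\mathbb E^\pi_u\sum_he(s_h,a_h),\ \widehat{\mathbb E}^\pi_u\sum_he(s_h,a_h)\Big\}.\tag{3}$$

The second is the change of measure of Levy et al. (2024), also proved in Appendix A.2 of Levy et al. (2023). For any $r:S\times A\to[0,1]$,
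$$\widehat{\mathbb E}^\pi_u\sum_hr(s_h,a_h)\le3\,\mathbb E^\pi_u\sum_hr(s_h,a_h)+9H^2\,\mathbb E^\pi_u\sum_hD_H^2(s_h,a_h).$$
Taking $r=e^2/H^2$ gives
$$\widehat{\mathbb E}^\Pi_u\sum_he(s_h,a_h)^2\le15H^4\mathcal E.\tag{4}$$

**Lemma 7 (Underestimation of the optimal value).** $V^\star(u)-\widehat V^\star(u)\le g_0+15CLH^3\rho^L\mathcal E$.

*Proof.* Let $\pi_\star$ be an optimal Markov policy of the true MDP. Along a trajectory, write $e_h=e(s_h,a_h)$ and $G=\max_h\widehat{\mathrm{gap}}(s_h,a_h)$. Apply (3) to $\pi_\star$, and then (1) in the predicted MDP. As there are at most $H$ steps,
$$V^\star(u)-\widehat V^\star(u)\le\widehat{\mathbb E}^{\pi_\star}_u\Big[\sum_he_h-G\Big]\le\widehat{\mathbb E}^{\pi_\star}_u\sum_he_h\,\mathbb I[G\le He_h].$$

Pairs with $He(x)\le g_0$ contribute at most $g_0$ in total. Every other pair $x=(y,a)$ has a level $j\ge1$ with $g_{j-1}<He(x)\le g_j$, because $g_{L-1}=H^2$.

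A trajectory that visits $x$ and has $G\le He(x)$ uses only actions allowed at level $j$. If $a\notin A_j(y)$, there is no such trajectory. Otherwise, such trajectories have probability at most the value $v_y(u)$ of level $j$, which is at most $C\hat q^{\Pi_j}(x\mid u)$.

Since $p_jg_{j-1}=g_0/(L\rho)$, we have
$$e(x)\le\frac{He(x)^2}{g_{j-1}}=\frac{HL\rho}{g_0}\,p_j\,e(x)^2.$$
Also $p_j\hat q^{\Pi_j}\le\hat q^\Pi$. Hence these pairs contribute at most
$$\frac{CHL\rho}{g_0}\sum_x\hat q^\Pi(x\mid u)\,e(x)^2.$$
The lemma follows from (4) and $g_0=H^2\rho^{1-L}$. ∎

**Lemma 8 (The cost of exploration).** $\widehat V^\star(u)-\widehat V^\Pi(u)\le2Hg_0$.

*Proof.* By (1), the left side is at most $H\sum_jp_jg_j$. Here $p_0g_0\le g_0$, and $p_jg_j=g_0/L$ for $j\ge1$. ∎

**Lemma 9 (Overestimation of the played value).** $\widehat V^\Pi(u)-V^\Pi(u)\le g_0+\frac H2\rho^{L-1}\mathcal E$.

*Proof.* By the AM-GM inequality, $e\le g_0/H+He^2/(4g_0)\le g_0/H+\frac H2\rho^{L-1}\xi$. Substitute this in (3), under the true dynamics. ∎

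### 5.3. Regret Bound

*Proof of Theorem 2.* Insert Lemmas 7–9 in (2), sum over the episodes, and apply Lemma 6. This gives
$$\mathbb E\,\mathcal R_T\le4H^3\big(T\rho^{1-L}+4CLR\,\rho^L\big).$$
If $T\ge4CLR$, our choice of $\rho$ makes this equal to $8H^3T^{\alpha_L}(4CLR)^{1-\alpha_L}$. If $T<4CLR$, the same expression exceeds the trivial bound $HT$. Finally, $(4CL)^{1-\alpha_L}\le2\sqrt{CL}$. ∎

*Proof of Corollary 4.* (a) Take the policy of Theorem 3, and at each step replace its action by a uniform allowed action with probability $1/(H+1)$. Each state's visit probability retains at least a fraction $(1-\frac1{H+1})^H\ge\frac13$ of its value. The result is a Markov policy and a $C$-cover with $C=3(H+1)|A|^{1+13\sqrt{|S|}}$. Apply Theorem 2 with $L=m$, and use $H\le|S|$.

(b) For each $y$, take the policy that maximizes the probability of visiting $y$, and plays uniform allowed actions from the layer of $y$ onward. The uniform mixture of these $|S|$ policies is an $|S||A|$-cover. Apply Theorem 2 with $L=\lceil\log_2T\rceil+2$, for which $T^{\alpha_L}R^{1-\alpha_L}\le\sqrt{2TR}$. ∎

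## 6. Constructing a Markov Cover

We now prove Theorem 3. We fix the policy at one state at a time, always choosing a state at which the different targets disagree little. The first step is to show that their total disagreement is small.

### 6.1. Two Targets Rarely Conflict

Consider any loop-free dynamics with allowed actions. For a target $y$ and a state $s$ in an earlier layer, let $Q_y(s,a)=\sum_{s'}P(s'\mid s,a)v_y(s')$. Let $a_y(s)$ be an allowed action that maximizes it, so that $Q_y(s,a_y(s))=v_y(s)$.

A *task* is a pair $i=(u,y)$ with $u\ne y$ and $v_y(u)>0$. Write $a_i=a_y$. For $s$ in a layer before that of $y$, define
$$\mu_i(s)=\frac{q^{a_y}(s\mid u)\,v_y(s)}{v_y(u)},$$
and set $\mu_i(s)=0$ elsewhere. This is the probability that the optimal policy for the task passes through $s$, given that it succeeds. Where $\mu_i(s)>0$, the relative loss of an allowed action is
$$\ell_i(s,a)=1-Q_y(s,a)/v_y(s)\in[0,1].$$
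Any product that contains a zero factor $\mu_i(s)$ is read as zero.

**Lemma 10 (Conflict bound).** *Any two tasks $i,i'$ satisfy*
$$\sum_{s\in S}\mu_i(s)\,\mu_{i'}(s)\,\ell_i(s,a_{i'}(s))\le1.$$

*Proof.* Let $i=(u,y)$ and $i'=(u',y')$. Let $h_0$ be the later of the layers of $u,u'$, and $h_1$ the earlier of the layers of $y,y'$. Only layers $h_0\le h<h_1$ contribute, so assume $h_0<h_1$.

Run two independent trajectories: $X$ from $u$ under $a_y$, and $X'$ from $u'$ under $a_{y'}$. For $h_0\le h\le h_1$, let
$$Z_h=\min\big\{v_y(X_h)\,v_{y'}(X'_h),\ \ v_{y'}(X_h)\,v_y(X'_h)\big\}.$$
In the second product, the trajectories have exchanged targets.

Let $h<h_1$, and condition on $X_h=s$ and $X'_h=s'$. By independence, the conditional mean of $Z_{h+1}$ is at most
$$\min\big\{v_y(s)\,v_{y'}(s'),\ \ Q_{y'}(s,a_y(s))\,Q_y(s',a_{y'}(s'))\big\}\le Z_h.$$
If $s=s'$, then $Z_h=v_y(s)v_{y'}(s)$, while the second entry is at most $v_{y'}(s)Q_y(s,a_{y'}(s))$. So $Z$ never increases in conditional mean, and when the trajectories meet at $s$ it decreases by at least $v_{y'}(s)\,[v_y(s)-Q_y(s,a_{y'}(s))]$.

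Sum these decreases and use $Z_{h_1}\ge0$. With $s$ ranging over layers $h_0,\ldots,h_1-1$,
$$\sum_sq^{a_y}(s\mid u)\,q^{a_{y'}}(s\mid u')\,v_{y'}(s)\big[v_y(s)-Q_y(s,a_{y'}(s))\big]\le\mathbb EZ_{h_0}.$$
Finally, $\mathbb EZ_{h_0}\le\mathbb Ev_y(X_{h_0})\cdot\mathbb Ev_{y'}(X'_{h_0})=v_y(u)v_{y'}(u')$. Divide by this product. ∎

### 6.2. Freezing the States

To *freeze* $s$ with a distribution $\pi(\cdot\mid s)$ is to replace its allowed actions by one action with transition law $\sum_a\pi(a\mid s)P(\cdot\mid s,a)$. The result is again a loop-free MDP, so Lemma 10 applies to it.

Let $I$ be the set of tasks of the original MDP, and let $v^0$ denote its reach probabilities. If $I$ is empty, any policy satisfies the theorem. Otherwise, put $\tau=1/(2\log_2|A|)\le\frac12$ and run Algorithm 2.

> **Algorithm 2: Markov Cover**
>
> **While** some state is not frozen:
> 1. In the current MDP, compute $v_y$, $a_i$, $\mu_i$ and $\ell_i$ for all $i=(u,y)\in I$.
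> 2. Set $\Phi=\sum_{(u,y)\in I}\big(v^0_y(u)/v_y(u)\big)^\tau$ and $w_{(u,y)}=\big(v^0_y(u)/v_y(u)\big)^\tau/\Phi$.
> 3. Choose an unfrozen state $s$ that minimizes
> $$\chi(s)=\sum_{i,i'\in I}w_iw_{i'}\,\mu_i(s)\mu_{i'}(s)\,\ell_i(s,a_{i'}(s)).$$
> 4. Let $M=\sum_iw_i\mu_i(s)$. Freeze $s$ with $\pi(a\mid s)=\frac1M\sum_{i:\,a_i(s)=a}w_i\mu_i(s)$. If $M=0$, use any allowed action.

**Lemma 11 (The cost of one step).** *Suppose that $\Phi$ is finite and $N$ states are unfrozen. Then the iteration multiplies $\Phi$ by at most $1+\sqrt{2/N}$.*

*Proof.* Lemma 10 gives $\sum_s\chi(s)\le1$, so the chosen state has $\chi(s)\le1/N$. If $M=0$, then every $\mu_i(s)$ is zero, and no task loses any value. Assume $M>0$, and drop $s$ from the notation. All sums below run over tasks with $\mu_i>0$, since the other tasks lose no value.

Let $\bar\ell_i=\sum_a\pi(a)\ell_i(a)$ and $x_i=\mu_i\bar\ell_i$. After freezing, following $a_y$ at all other states reaches $y$ from $u$ with probability exactly $v_y(u)(1-x_i)$. The new optimal probability is at least this.

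Since $\ell_i(a_i)=0$, we have $1-x_i\ge\pi(a_i)>0$. Using $(1-x_i)^{1-\tau}\le1$,
$$(1-x_i)^{-\tau}\le1+x_i(1-x_i)^{-\tau}\le1+x_i\,\pi(a_i)^{-\tau}.$$
By the Cauchy–Schwarz inequality and $\bar\ell_i^{\,2}\le\bar\ell_i$, the new potential $\Phi'$ therefore satisfies
$$\frac{\Phi'}\Phi-1\le\sum_iw_i\mu_i\bar\ell_i\,\pi(a_i)^{-\tau}\le\Big(\sum_iw_i\mu_i\bar\ell_i\Big)^{1/2}\Big(\sum_iw_i\mu_i\,\pi(a_i)^{-2\tau}\Big)^{1/2}.$$

By the definition of $\pi$, the first sum on the right equals $\chi/M$. The second equals $M\sum_{a:\pi(a)>0}\pi(a)^{1-2\tau}$, which by concavity is at most $M|A|^{2\tau}=2M$. The right side is thus at most $\sqrt{2\chi}\le\sqrt{2/N}$. ∎

*Proof of Theorem 3.* Let $n=|S|$. Initially $\Phi\le n^2$. By Lemma 11 and $\sum_{N\le n}N^{-1/2}\le2\sqrt n$, the final potential is at most $n^2\exp(2\sqrt{2n})$. When all states are frozen, $v_y(u)=q^\pi(y\mid u)$. Hence every task satisfies
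$$\frac{v^0_y(u)}{q^\pi(y\mid u)}\le\Phi^{1/\tau}=|A|^{2\log_2\Phi}\le|A|^{4\log_2n+8.2\sqrt n}\le|A|^{13\sqrt n},$$
where we used $\log_2n\le1.1\sqrt n$. For pairs that are not tasks, the claim is trivial. There are $n$ iterations, each consisting of dynamic programming and sums of polynomial length.

For the converse, define the *cylinder* with states $(h,p)\in\{0,\ldots,k\}\times\mathbb Z_{k+1}$. For $h<k$, the action *stay* leads to $(h+1,p)$, and the action *shift* leads to $(h+1,p+1)$. A *line* starts in layer $0$ and repeats one action $k$ times. It is the only path between its endpoints.

There are $2(k+1)$ lines, and every state with $h<k$ lies on one line of each kind. So the product, over all lines, of the probability that $\pi$ follows the line is
$$\prod_{h<k,\ p}\pi(\text{stay}\mid h,p)\,\pi(\text{shift}\mid h,p)\le4^{-k(k+1)}.$$
Some line therefore has probability at most $2^{-k}$. ∎

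## 7. Discussion

With a known start state, one Markov policy explores as well as a whole policy cover. With an unknown start state, each additional policy improves the exponent of $T$. Order $\log T$ policies recover the rate $\sqrt T$ up to logarithms, and nearly $|S|$ are needed for a polynomial dependence on the state space. An agent that remembers its start state and runs the log-barrier policy from it stores $\log_2|S|$ bits. By Theorem 5(c), no reduction with polynomial regret can save a constant fraction of them.

The lower bounds concern black-box reductions. They say nothing about algorithms that inspect the function classes. Moreover, the factor $2^{\Theta(\sqrt{|S|})}$ is shown to be tight only for mixtures, for a constant number of actions, and in the range of Theorem 5(b). For controllers that update their memory, the proof of Theorem 5(c) with $d=1$ and $B=2m$ gives a lower bound of order $\min\{T,2^{\Omega(|S|^{1/3}/m)}R\}$. We leave the right power of $|S|$ in that case open.

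## References

- N. Abe and P. M. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.
- P. Amortila, D. J. Foster, and A. Krishnamurthy. Scalable online exploration via coverability. *ICML*, 2024.
- M. G. Azar, I. Osband, and R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.
- F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 1946.
- D. Coppersmith and M. Elkin. Sparse sourcewise and pairwise distance preservers. *SIAM J. Discrete Math.*, 2006.
- C. Dann, Y. Mansour, M. Mohri, A. Sekhari, and K. Sridharan. Guarantees for epsilon-greedy reinforcement learning with function approximation. *ICML*, 2022.
- D. J. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
- D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
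- A. Hallak, D. Di Castro, and S. Mannor. Contextual Markov decision processes. arXiv:1502.02259, 2015.
- W. Hesse. Directed graphs requiring large numbers of shortcuts. *SODA*, 2003.
- H. Hu, J. Qian, and D. Simchi-Levi. Model-based reinforcement learning with double oracle efficiency in policy optimization and offline estimation. arXiv:2605.00393, 2026.
- S. Karlin and J. McGregor. Coincidence probabilities. *Pacific J. Math.*, 1959.
- O. Levy, A. Cohen, A. Cassel, and Y. Mansour. Efficient rate optimal regret for adversarial contextual MDPs using online function approximation. *ICML*, 2023. arXiv:2303.01464.
- O. Levy, A. Cassel, A. Cohen, and Y. Mansour. Eluder-based regret for stochastic contextual MDPs. *ICML*, 2024. arXiv:2211.14932.
- O. Levy, A. Rosenberg, A. Cohen, and Y. Mansour. Towards minimax optimal regret bounds for stochastic contextual MDPs. arXiv:2612.39355, 2026.
- M. Mutti, R. De Santi, and M. Restelli. The importance of non-Markovianity in maximum state entropy exploration. *ICML*, 2022.
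- T. Xie, D. J. Foster, Y. Bai, N. Jiang, and S. M. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.

## A. Proofs of the Lower Bounds

### A.1. From One Episode to Regret

Fix deterministic dynamics $P$ and a reward function $f_0:S\times A\to[0,1]$ that vanishes on the last layer. The *cost* of a controller from $u$ is its suboptimality from $u$ in the MDP $(P,f_0)$. A *route* is a triple $(u,y,\Delta)$ such that $y$ is in the last layer, $0<\Delta\le\frac14$, and some action sequence leads from $u$ to $y$ at cost at most $\Delta$.

**Lemma 12.** *Let $\epsilon,\lambda>0$, and fix finitely many routes, each with $\Delta\ge\epsilon$. Suppose that every controller available to a reduction satisfies at least one of the following.*

*(i) Its cost from some state exceeds $\epsilon$.*

*(ii) For one of the routes, $q^\kappa(y\mid u)\le\min\{\frac12,\lambda/\Delta\}$.*

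*Then on some instance the reduction has $\mathbb E\,\mathcal R_T\ge\min\{\epsilon T/2,\ R/(64\lambda)\}$.*

*Proof.* We use a null context and one context for each route. All contexts have dynamics $P$ and deterministic rewards. The null context has rewards $f_0$. The context $(u,y,\Delta)$ has rewards $f_0$, except that every action at $y$ pays $4\Delta$. This defines $f_\star$. Let $\mathcal F=\{f_\star\}$ and $\mathcal P=\{P\}$.

The dynamics oracle reports $P$. The reward oracle reports $f_0$ until its total excess loss over $f_\star$ exceeds $R/2$, and then switches to $f_\star$ for good. The two functions differ on at most one step of an episode. So on every sequence the oracle's regret is at most $R/2+1\le R$.

Before the switch, the report does not depend on the context, so the adversary knows which controller will be used. In case (i), it chooses the null context and the costly start. The episode has regret above $\epsilon$, and the oracle has no loss.

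Otherwise, it chooses the route from (ii) and starts at $u$. Write $\sigma=q^\kappa(y\mid u)$, which is unaffected by last-layer rewards. The episode has regret at least $4\Delta-\Delta-4\Delta\sigma\ge\Delta$. The oracle's expected loss is $16\Delta^2\sigma\le16\lambda\Delta$.

Thus every episode before the switch has regret at least $\epsilon$, and at least $1/(16\lambda)$ times the oracle's expected loss. Later episodes have nonnegative regret. If the switch occurs within $T$ episodes with probability at least $\frac12$, the expected total loss is at least $R/4$, and $\mathbb E\,\mathcal R_T\ge R/(64\lambda)$. Otherwise $\mathbb E\,\mathcal R_T\ge\epsilon T/2$. ∎

### A.2. Controllers: Parts (a) and (c)

For positive integers $d,B,k$, define the *lattice* as follows. It has layers $0,\ldots,k$, each a copy of $\mathbb Z_{kB}^d\times\mathbb Z_{kdB^2}$. The actions are $A=\{0,\ldots,B-1\}^d$. Action $a$ moves to the next layer and adds $(a,\|a\|^2)$ to the position.

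A *line* of direction $a$ starts in layer $0$ and repeats $a$ for $k$ steps. Each state lies on exactly one line of each direction.

A line is the only path between its endpoints. Indeed, the sum of any $k$ increments is smaller than the modulus in each coordinate. So a path with the same endpoints has $\sum_ha_h=ka$ and $\sum_h\|a_h\|^2=k\|a\|^2$, which gives $\sum_h\|a_h-a\|^2=0$.

The *success probability* of a line is the probability that the controller, started at the line's first state, follows it to the end.

**Lemma 13.** *Suppose that every line has success probability at least $\sigma>0$. Then there are a state $s$ in a layer below $k$ and distributions $(\nu_a)_{a\in A}$ on the memory states such that*
$$\frac1{|A|}\sum_a\sum_z\nu_a(z)\ln\frac1{\kappa(a\mid s,z)}\le\frac1k\ln\frac1\sigma.\tag{5}$$
*Here $\nu_a$ is the law of the memory at $s$, conditioned on the success of the line of direction $a$ through $s$.*

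*Proof.* Fix a line of direction $a$. The variable $\prod_{h<k}\mathbb I[a_h=a]/\kappa(a\mid s_h,z_h)$ has mean at most $1$, since each factor has conditional mean at most $1$. Conditioned on success, its mean is therefore at most $1/\sigma$. By Jensen's inequality,
$$\sum_{h<k}\mathbb E\Big[\ln\frac1{\kappa(a\mid s_h,z_h)}\ \Big|\ \text{success}\Big]\le\ln\frac1\sigma.$$
Sum over the $|A||S_0|$ lines, and group the terms by the $k|S_0|$ states in the layers below $k$. Some state receives at most the average. ∎

*Proof of Theorem 5(a).* Take $d=1$ and $B=m+1$, so that $A=\{0,\ldots,m\}$. Set
$$X=T/R,\qquad\rho=X^{1/(2m-1)}\ge2,\qquad\eta=m(m+1)/k,\qquad\beta=4mkX^\eta.$$
Let $\Delta_0=0$, and $\Delta_a=\rho^{a-m}/4$ for $a\ge1$. In the layers below $k$, let $f_0(s,a)=1-\Delta_a/k$. Action $a$ then has gap $\Delta_a/k$. The routes are the lines of directions $a\ge1$, each with parameter $\Delta_a$. Put $\epsilon=\Delta_1/\beta$ and $\lambda=\rho^{-m}/4$, so that $\lambda/\Delta_a=\rho^{-a}\le\frac12$ for $a\ge1$.

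Suppose that an $m$-state controller satisfies neither condition of Lemma 12. Then lines of direction $a\ge1$ succeed with probability above $\rho^{-a}$. Leaving a line of direction $0$ incurs a gap of at least $\Delta_1/k$. So by (1), these lines succeed with probability at least $1-k\epsilon/\Delta_1\ge\frac34$. Every line of direction $a\geq 0$ thus succeeds with probability at least $\frac34\rho^{-a}$, and also with probability at least $1/X$.

Apply Lemma 13 with $\sigma=1/X$. For each $a$, choose a memory state $z_a$ with $\nu_a(z_a)\ge1/m$. All terms in (5) are nonnegative, so $\kappa(a\mid s,z_a)\ge X^{-\eta}$. There are $m+1$ directions and $m$ memory states, so $z_a=z_b$ for some $a<b$.

Start the controller on the line of direction $a$ through $s$. It reaches $s$ with memory $z_a$ with probability at least $\frac34\rho^{-a}/m$. It then plays $b$ with probability at least $X^{-\eta}$, and $\Delta_b\ge\rho^a\Delta_1$. By (1), its cost is at least
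$$\frac{3\rho^{-a}}{4m}\cdot X^{-\eta}\cdot\frac{\rho^a\Delta_1}k=3\epsilon,$$
which is a contradiction.

Lemma 12 therefore applies. Since $T=R\rho^{2m-1}$,
$$\mathbb E\,\mathcal R_T\ge\min\Big\{\frac{R\rho^m}{8\beta},\frac{R\rho^m}{16}\Big\}=\frac R{32mk}X^{\alpha_m-\eta}.\qquad∎$$

*Proof of Theorem 5(c).* Let $f_0=0$, and take all lines as routes, with $\Delta=\frac14$. Consider a controller with $m\le|A|/2$ states, and let $\sigma$ be the smallest success probability of a line.

If $\sigma>0$, apply Lemma 13. We have $\frac1{|A|}\sum_{a,z}\nu_a(z)\kappa(a\mid s,z)\le m/|A|\le\frac12$. By Jensen's inequality, the left side of (5) is at least $\ln2$. Hence $\sigma\le2^{-k}$ in every case.

Lemma 12 with $\epsilon=\frac14$ and $\lambda=2^{-k}/4$ now gives
$$\mathbb E\,\mathcal R_T\ge\tfrac1{16}\min\{T,2^kR\}.$$

Choose $d$ with $(d+3)(1-\zeta)<d$, and let $B=k^{d+2}$. Then $|A|=B^d$ and $|S|\le2dB^{d+3}$. For all large $k$, we have $|S|^{1-\zeta}\le|A|/2$ and $k\ge|S|^\theta$, where $\theta=1/(2(d+2)(d+3))$. ∎

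### A.3. Mixtures: Part (b)

*Proof of Theorem 5(b).* Set $\beta=2^{k/4}$ and $\rho=(2^{-5k/4}T/R)^{1/(2m-1)}$. The range of $T/R$ implies $m\le k/8$ and $4^k\le\rho\le2^{k^2/6}$. For $k\ge100$, we have $\log_2(k/8)+k+k\log_2k\le k^2/12$. These bounds give
$$\frac1\rho\le\frac{2^{-k}}m\qquad\text{and}\qquad\rho\Big(\frac k\beta\Big)^k\le\frac{2^{-k}}m.\tag{6}$$

*The instance.* Take $m$ disjoint copies of the cylinder from Section 6.2, and let $\Delta_j=\rho^{j-m}/4$ for $j=1,\ldots,m$. Add a third action, *quit*. In layer $h<k$ of copy $j$, it pays $\Delta_j(k-h)/k$ and leads to a common chain of sink states, one in each of the layers $1,\ldots,k$. All other rewards are zero.

In copy $j$, *stay* and *shift* have gap $\Delta_j/k$ in the layers below $k$. Its lines are routes with parameter $\Delta_j$. Define
$$b_j=\frac{\rho^{1-j}}{2m}\quad(j\ge1),\qquad\epsilon=\frac{\rho^{1-m}}{8m\beta},\qquad\lambda=\frac{2^{1-k}\rho^{-m}}{8m}.$$
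For $j\le m$, we have $\epsilon=b_j\Delta_j/\beta\le\Delta_j$ and $\lambda/\Delta_j=2^{1-k}b_{j+1}\le\frac12$.

*A scale with few policies.* Consider an $m$-mixture whose cost is at most $\epsilon$ from every state. Let $n_j$ be the number of its weights in $(b_{j+1},b_j]$. The largest weight exceeds $b_1$, so $\sum_jn_j\le m-1$.

There is an index $j\le m$ with $n_j=0$ and $n_{j+1}\le1$. Otherwise, every zero among $n_1,\ldots,n_m$ would be followed by an entry of at least $2$, which would give $n_1+\cdots+n_{m+1}\ge m$. Fix this $j$.

*A poorly covered line.* A policy of weight $p$ contributes $p$ times its own success probability to a line of copy $j$. There are three cases.

- If $p>b_j$, apply the cost bound at each state of the copy in the layers below $k$. The policy declines to quit there with probability at most $k\epsilon/(p\Delta_j)=kb_j/(p\beta)$. So it contributes at most $p\,(kb_j/(p\beta))^k\le b_j(k/\beta)^k$ to any line. By (6), this is at most $2^{-k}b_{j+1}/m$.
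- If $p\le b_{j+2}$, it contributes at most $b_{j+1}/\rho\le2^{-k}b_{j+1}/m$ to any line.
- At most one policy remains, and its weight is at most $b_{j+1}$. By the product argument of Section 6.2, it contributes at most $2^{-k}b_{j+1}$ to some line.

Some line of copy $j$ therefore succeeds with probability at most $2^{1-k}b_{j+1}=\lambda/\Delta_j$, and Lemma 12 applies. Since $T=2^{5k/4}R\rho^{2m-1}$,
$$\mathbb E\,\mathcal R_T\ge\min\Big\{\frac{2^kR\rho^m}{16m},\frac{m2^kR\rho^m}{16}\Big\}=\frac{2^{k(1-5\alpha_m/4)}}{16m}\,T^{\alpha_m}R^{1-\alpha_m}.$$
For $m\ge2$ we have $\alpha_m\le\frac23$, and hence $1-5\alpha_m/4\ge\frac16$. ∎
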